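\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\1}{{\mathbf 1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\begin{document}
\title{Assouad dimension and the von Bahr--Esseen inequality for the empirical Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p\geq 1$ and $r\in(1,2)$. We show that the empirical cost $W_p^p$ satisfies the von Bahr--Esseen inequality of order $r$ in a metric space if and only if the Assouad dimension of the space is strictly less than $pr/(r-1)$. The inequality then holds for strongly mixing sequences, under the same condition as for real-valued sums. For $p=1$ there is a similar characterization at $r=2$. We also find the order of the best constant in an arbitrary space, and we settle two problems left open by Dedecker and Merlev\`ede.
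\end{abstract}

\section{Introduction and notations}

Throughout, $(E,\rho)$ is a complete separable metric space with at least two points, and $p\geq 1$. Given a base point $o\in E$, we write $|x|=\rho(o,x)$. Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence in $E$ with marginal law $\mu$, and let $X$ have law $\mu$. We assume that $Y=|X|^p$ is integrable. Put $H(t)=\P(|X|>t)$ and
$$
\|X\|_q^q=\E|X|^q,\qquad \|X\|_{q,w}^q=\sup_{t>0}t^qH(t).
$$
The cost $W_p^p(\nu,\mu)$ is the infimum of $\int\rho^p\,d\pi$ over the couplings $\pi$ of $\nu$ and $\mu$. We study
$$
T_n=W_p^p(\mu_n,\mu)\quad\text{and}\quad T_n^*=\max_{1\leq k\leq n}kT_k,\qquad\text{where } \mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}.
$$

The strong mixing coefficients are $\alpha(0)=1$ and, for $k\geq1$,
$$
\alpha(k)=\sup\big\{|\P(A\cap B)-\P(A)\P(B)| : A\in\sigma(X_i,i\leq0),\ B\in\sigma(X_i,i\geq k)\big\}.
$$
The sequence is strongly mixing if $\alpha(k)\to0$. For $u\in(0,1)$, let $\alpha^{-1}(u)$ be the number of $k\geq0$ such that $\alpha(k)>u$, and let $Q(u)=\inf\{t\geq0:\P(Y>t)\leq u\}$. For independent and identically distributed (i.i.d.) variables, $\alpha^{-1}=1$.

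Balls $B(x,t)$ are closed. A set is $\varepsilon$-separated if its points are at mutual distances at least $\varepsilon$. The space $E$ is $d$-homogeneous if there is a constant $A$ such that every $\varepsilon$-separated subset of a ball of radius $t\geq\varepsilon$ has at most $A(t/\varepsilon)^d$ points. The Assouad dimension $\dim_AE$ is the infimum of such $d$.

\smallskip

For i.i.d.\ variables in $\R^d$ and $r\in(1,2)$, Dedecker and Merlev\`ede \cite{DM} proved that, if $d<pr/(r-1)$,
\begin{equation}\label{vbe}
\|T_n\|_r^r\leq C\,\frac{\|X\|_{rp}^{rp}}{n^{r-1}}\,.
\end{equation}
This is the bound of von Bahr and Esseen \cite{vBE} for the centered empirical mean of the real variables $|X_i|^p$. The case $d=pr/(r-1)$ is left open in \cite{DM}. It is also asked there whether, for a singular measure, $d$ may be replaced by any number exceeding the Wasserstein dimension of Weed and Bach \cite{WB}.

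The estimates of \cite{FG,DM} have since been extended to Banach spaces \cite{Lei}, to other costs \cite{LPW}, and to metric spaces with polynomial covering numbers \cite{DFM}. These papers give sufficient conditions, for independent variables. Bounds in mean are known for $\rho$-mixing or $\beta$-mixing sequences \cite{FG,DeM}. To our knowledge, a version of \eqref{vbe} under the strong mixing condition of Rio \cite{R} was available only on the real line \cite{DM17}.

In this paper we determine the spaces in which \eqref{vbe} holds. With a constant independent of the base point, it holds if and only if $\dim_AE<pr/(r-1)$, and it then extends to strongly mixing sequences. For a fixed base point, we identify its best constant, up to a factor depending only on $(p,r)$, for every space and every $n$. For $p=1$, the scale invariant bound of order $n^{-1/2}$ holds if and only if $\dim_AE<2$. The reason is that the logarithmic loss found by Ajtai, Koml\'os and Tusn\'ady \cite{AKT} in the square has a counterpart in every $2$-homogeneous space of dimension two.

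The two problems of \cite{DM} are solved along the way. When $d=pr/(r-1)$, inequality \eqref{vbe} fails by exactly a factor $(\log n)^{r-1}$. The question on singular measures has a negative answer, and we compute the exact exponent that the Wasserstein dimension guarantees.

\smallskip

Section \ref{SecVBE} contains the characterization of \eqref{vbe}. Deviation inequalities and almost sure results are in Section \ref{SecDev}, the case $r=2$ in Section \ref{Sec2}, and singular measures in Section \ref{SecSing}. All proofs are in Section \ref{Proofs}.

\smallskip

We write $f\ll g$ when $f\leq Cg$, and $f\asymp g$ when $f\ll g\ll f$. Unless otherwise stated, $C$ may depend on $E$ and on the exponents, but not on $n$, on the level $x$, on $o$, or on the law of the sequence.

\section{von Bahr--Esseen type inequalities}\label{SecVBE}

In this section $r\in(1,2)$ and $D=pr/(r-1)$. For a finite set $S\subset E\setminus\{o\}$ and $x\in S$, let $s(x)$ be the distance from $x$ to the nearest other point of $S\cup\{o\}$. Define
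$$
\gamma_n(o)=\sup_{1\leq \#S\leq n}\ \frac{\sum_{x\in S}s(x)^p}{\big(\sum_{x\in S}|x|^{rp}\big)^{1/r}}\,.
$$
This sequence is non-decreasing, and $\gamma_1(o)=1$. Our main result is the following.

\begin{Theorem}\label{main}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $\dim_AE<D$.
\item[(b)] $\sup_{n,o}\gamma_n(o)<\infty$.
\item[(c)] For i.i.d.\ sequences, $\|T_n\|_r^r\ll n^{1-r}\|X\|_{rp}^{rp}$.
\item[(d)] For i.i.d.\ sequences and $x>0$, $\P(T_n>x)\ll n^{1-r}x^{-r}\|X\|_{rp,w}^{rp}$.
\item[(e)] For strongly mixing sequences,
$$
\|T_n^*\|_r^r\ll n\int_0^1\big(\alpha^{-1}(u)\big)^{r-1}Q^r(u)\,du\,.
$$
\end{itemize}
\end{Theorem}

\begin{Remark}
The integral in (e) is the one that governs real-valued sums \cite{R}. Thus dependence does not lower the critical dimension, and the dimension does not strengthen the mixing condition. The coefficients need not be summable: for bounded variables the integral is finite when $\sum_k k^{r-2}\alpha(k)<\infty$. For $E=\R$ and $p=1$, see \cite{DM17}, where weaker coefficients are used.
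\end{Remark}

The next result requires no assumption on the space.

\begin{Theorem}\label{best}
There is a constant $C$, depending only on $(p,r)$, such that for every $E$, $o$ and $n$,
$$
\frac{\gamma_n(o)}4\leq\sup\frac{n^{1-1/r}\,\E T_n}{\|X\|_{rp}^p}\leq\sup\frac{n^{-1/r}\|T_n^*\|_r}{\|X\|_{rp}^p}\leq C\gamma_n(o)\,.
$$
The suprema are over the i.i.d.\ sequences such that $0<\|X\|_{rp}<\infty$.
\end{Theorem}

At the critical dimension, this constant can be computed.

\begin{Theorem}\label{crit}
If $E$ is $D$-homogeneous and $\dim_AE=D$, then for $n\geq2$
$$
\sup_{o}\gamma_n(o)\asymp(\log n)^{1-1/r}.
$$
\end{Theorem}

\begin{Remark}
Let $E=\R^d$ and $p=d(r-1)/r$. Here $\gamma_n(o)$ does not depend on $o$, so Theorems \ref{best} and \ref{crit} give, for i.i.d.\ variables,
$$
\sup_\mu\frac{\|T_n\|_r^r}{\|X\|_{rp}^{rp}}\asymp\Big(\frac{\log n}n\Big)^{r-1}.
$$
This is the case missing in \cite{DM}. For an earlier link between sums of powers of edge lengths and a metric dimension, see \cite{KLS}.
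\end{Remark}

\section{Deviation inequalities and almost sure results}\label{SecDev}

Statements (c), (d) and (e) come from a single inequality. Given $1<a\leq b<2$, put $R=\alpha^{-1}Q$ and
$$
\Psi(x)=\int_0^1\min\Big\{\Big(\frac{R(u)}x\Big)^a,\Big(\frac{R(u)}x\Big)^b\Big\}\frac{du}{\alpha^{-1}(u)}\,.
$$

\begin{Theorem}\label{dev}
If $\dim_AE<pb/(b-1)$, then for any strongly mixing sequence and any $x>0$,
$$
\P(T_n^*>x)\ll n\Psi(x)\,.
$$
\end{Theorem}

This gives results of Baum--Katz and Marcinkiewicz--Zygmund type.

\begin{Corollary}\label{BK}
Let $r\in(1,2)$ and $\dim_AE<pr/(r-1)$. Consider a strongly mixing sequence such that $\int_0^1(\alpha^{-1})^{r-1}Q^r\,du<\infty$. Then, for $1/r\leq\beta\leq1$ and $x>0$,
$$
\sum_{n\geq1}n^{\beta r-2}\,\P(T_n^*>xn^\beta)<\infty\,.
$$
In particular, $n^{1-1/r}T_n\to0$ almost surely.
\end{Corollary}

For independent variables, we can also describe the spaces in which a moment condition alone gives the almost sure rate.

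\begin{Theorem}\label{as}
Let $r\in(1,2)$ and fix $o$. The following statements are equivalent.
\begin{itemize}
\item[(a)] For every i.i.d.\ sequence with $\|X\|_{rp}<\infty$, $T_n=O(n^{1/r-1})$ almost surely.
\item[(b)] There is a constant $C$ such that, for every finite $S\subset E\setminus\{o\}$,
$$
\sum_{x\in S}s(x)^p\leq C\Big(\sum_{x\in S}(1+|x|)^{rp}\Big)^{1/r}.
$$
\end{itemize}
\end{Theorem}

\begin{Remark}
Condition (b) plays the role that type $r$ plays in de Acosta's theorem \cite{dA} for Banach spaces. It fails in $\R^d$ when $p=d(r-1)/r$, as one sees by dilating the sets given by Theorem \ref{crit}. Hence the strong law of \cite{DM} is false at the critical dimension. By Theorems \ref{crit} and \ref{ind} and inequality \eqref{Delta} below, one still has $T_n=O((\log n/n)^{p/d})$ almost surely.
\end{Remark}

\section{Moment of order 2}\label{Sec2}

We now turn to the rate $n^{-1/2}$.

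\begin{Theorem}\label{two}
Let $p=1$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\dim_AE<2$.
\item[(b)] For strongly mixing sequences,
$$
\|W_1(\mu_n,\mu)\|_2\ll\frac1{\sqrt n}\int_0^\infty\Big(\sum_{k=0}^{n-1}\min\{\alpha(k),H(t)\}\Big)^{1/2}dt\,.
$$
\item[(c)] For i.i.d.\ sequences, $\E W_1(\mu_n,\mu)\ll n^{-1/2}\diam(\supp\mu)$.
\end{itemize}
Moreover, if $E$ is $2$-homogeneous and $\dim_AE=2$, then for every large $n$ there is a uniform law $\mu$ on $n$ points such that, for i.i.d.\ variables,
\begin{equation}\label{akt}
\E W_1(\mu_n,\mu)\gg\diam(\supp\mu)\sqrt{\frac{\log n}{n\log\log n}}\,.
\end{equation}
\end{Theorem}

\begin{Remark}
For i.i.d.\ variables the integral in (b) is $\int_0^\infty\sqrt{H(t)}\,dt$, as in \cite{DM}. In the square the worst rate is $\sqrt{\log n/n}$ (see \cite{AKT,BL}), so \eqref{akt} is optimal up to the iterated logarithm. We do not know whether that factor can be removed. For $p>1$, the proof shows that $\dim_AE<2p$ is sufficient for the analogue of (c), and that $2p$-homogeneity is necessary. It does not decide the remaining case.
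\end{Remark}

\section{Singular measures}\label{SecSing}

In this section the variables are i.i.d. We first give the bound behind Theorem \ref{best}, which involves only the measure $\mu$. Let
$$
e_k=\E\,\rho\big(X_k,\{o,X_1,\ldots,X_{k-1}\}\big)^p,\qquad\Delta_n=\frac1{\sqrt n}\sum_{k=1}^n\frac{e_k}{\sqrt k}\,.
$$

\begin{Theorem}\label{ind}
With constants depending only on $p$ and $r$, we have $e_{n+1}\leq\E T_n\ll\Delta_n$ and, for $r>1$ and $x>0$,
\begin{align}
\|T_n^*\|_r&\ll n\Delta_n+n^{\max(1/2,1/r)}\|X\|_{rp}^p\,,\label{ind1}\\
\P(T_n^*>Cn\Delta_n+x)&\ll n\,\E\min\{Y^2/x^2,\,Y/x\}\,.\label{ind2}
\end{align}
If $r\in(1,2)$ and $\|X\|_{rp}<\infty$, then $T_n\leq C\Delta_n+o(n^{1/r-1})$ almost surely.
\end{Theorem}

Thus, for $s>2p$, we have $\E T_n=O(n^{-p/s})$ if and only if $e_n=O(n^{-p/s})$. The dimension defined by the decay of $e_n$ goes back to Badii and Politi \cite{BP}.

We now compare it with the dimension of Weed and Bach \cite{WB}. Let $N(\varepsilon,\tau)$ be the smallest number of balls of diameter $\varepsilon$ that cover a set of $\mu$-measure at least $1-\tau$. Then
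$$
d_p^*(\mu)=\inf\Big\{s>2p:\ \limsup_{\varepsilon\to0}\frac{\log N(\varepsilon,\varepsilon^{sp/(s-2p)})}{\log(1/\varepsilon)}\leq s\Big\}\,.
$$

\begin{Theorem}\label{WB}
Let $E=\R^d$, $o=0$, $r>1$ and $2p<s\leq d$. Put
$$
\theta=\min\Big\{\frac ps\,,\ 1-\frac1r\,,\ \frac pd+\frac p{s-p}\Big(1-\frac1r-\frac pd\Big)\Big\}\,.
$$
\begin{itemize}
\item If $\|X\|_{rp}<\infty$ and $d_p^*(\mu)\leq s$, then for every $\theta'<\theta$ we have $\|T_n\|_r=O(n^{-\theta'})$, and $T_n=O(n^{-\theta'})$ almost surely.
\item There is a measure satisfying these two conditions such that $\limsup_nn^{\theta'}\E T_n=\infty$ for every $\theta'>\theta$.
\end{itemize}
\end{Theorem}

\begin{Remark}
A positive answer to the question of \cite{DM} would give the exponent $\min\{p/s,1-1/r\}$. The exponent $\theta$ is strictly smaller exactly when
$$
\frac ps+\frac{s-2p}d<\frac1r<1-\frac pd\,.
$$
This range of $r$ is nonempty for every $s\in(2p,d)$. For instance, if $p=1$, $d=3$, $s=5/2$ and $r=5/3$, then $\theta=17/45$ instead of $2/5$.
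\end{Remark}

\section{Proofs}\label{Proofs}

We write $\|\cdot\|$ for the norm of $\ell^1$, $Y_i=|X_i|^p$, and $S_n(\varphi)=\sum_{i=1}^n(\varphi(X_i)-\mu(\varphi))$.

The upper bounds start from the multiscale coupling of \cite{DSS,BLG,FG,WB}. Let $({\mathcal P}_j)_{j\leq J}$ be countable Borel partitions, each finer than the previous one, such that any two points share a cell of some ${\mathcal P}_j$. Given two probability measures $\nu$ and $\mu$, match as much mass as possible inside the cells of ${\mathcal P}_J$. Do the same with the remaining mass in ${\mathcal P}_{J-1}$, and so on. The resulting coupling satisfies $\pi(F\times F)=\min\{\nu(F),\mu(F)\}$ for every cell $F$. So, if the coordinates of $\varphi$ are multiples of indicators of cells,
\begin{equation}\label{tree}
\int\|\varphi(x)-\varphi(y)\|\,\pi(dx,dy)=\|\nu(\varphi)-\mu(\varphi)\|\,.
\end{equation}

Suppose now that $d>\dim_AE$. There is $\Lambda\geq2$ such that every Borel set of diameter at most $t$ splits into at most $\Lambda^d$ Borel sets of diameter at most $t/\Lambda$. For $m\in\mathbb Z$, let $B_m=\{2^{m-1}<|x|\leq2^m\}$ and $y_m=2^{p(m-1)}$. By iteration, $B_m$ has nested partitions ${\mathcal P}_{m,\ell}$, $\ell\geq0$, into at most $\Lambda^{d\ell}$ sets of diameter at most $2^{m+1}\Lambda^{-\ell}$. Put
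$$
\varphi_\ell=(y_m\1_F)_{m\in\mathbb Z,\,F\in{\mathcal P}_{m,\ell}}\,,\qquad\Phi=(\Lambda^{-p\ell}\varphi_\ell)_{\ell\geq0}\,.
$$
Then $\|\varphi_\ell(x)\|\leq|x|^p$ and $\|\Phi(x)\|\leq2|x|^p$. By looking at the first level that separates $x$ from $y$, we get
$$
\rho(x,y)^p\ll\sum_{\ell\leq J}\Lambda^{-p\ell}\|\varphi_\ell(x)-\varphi_\ell(y)\|+\Lambda^{-pJ}|y|^p\,.
$$
Applying \eqref{tree} and letting $J\to\infty$ gives
\begin{equation}\label{dyadic}
nT_n\ll\|S_n(\Phi)\|\,.
\end{equation}

We shall also use the covariance inequality of \cite[Lemma 2]{MPU}. Let $\varphi$ take its values in a Hilbert space, and let $Q_\varphi$ be the quantile function of the norm of $\varphi(X)$, defined like $Q$. Then
\begin{equation}\label{cov}
\big|\E\langle\varphi(X_0)-\mu(\varphi),\varphi(X_k)-\mu(\varphi)\rangle\big|\leq18\int_0^{\alpha(k)}Q_\varphi^2(u)\,du\,.
\end{equation}

We prove Theorem \ref{ind} first, since Theorem \ref{best} follows from it.

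\subsection{Proof of Theorem \ref{ind}}

In any coupling, the mass of $\mu$ at $x$ travels at least $\rho(x,\{X_1,\ldots,X_n\})$. Hence $\E T_n\geq e_{n+1}$. For the upper bounds, we may assume that $E=\supp\mu\cup\{o\}$.

\smallskip

\noindent$\bullet$ \emph{Partitions adapted to $\mu$.} Fix $J$. For $j\leq J$, let $\varepsilon_j=10^{-j}$ and $m_j(x)=\mu(B(x,\varepsilon_j))$. We build a countable set $Z_j$ of centers, at mutual distances larger than $3\varepsilon_j$. Start from $\{o\}$ and, successively for $i=0,1,\ldots$, add a maximal admissible family of points such that $m_j\in(2^{-i-1},2^{-i}]$.

Put $\pi_j(x)=o$ if $|x|\leq3\varepsilon_j$. Otherwise, by maximality, there is a center $c\neq o$ with $\rho(x,c)\leq3\varepsilon_j$ and $m_j(c)\geq m_j(x)/2$. Let $\pi_j(x)$ be the first such center in an enumeration of $Z_j$.

Let $z_j=\pi_j\circ\pi_{j+1}\circ\cdots\circ\pi_J$ and $F_{j,c}=\{z_j=c\}$. These cells form nested partitions, and $\rho(x,z_j(x))\leq4\varepsilon_j$. Since $4\varepsilon_{j+1}\leq\varepsilon_j/2$,
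\begin{equation}\label{cells}
z_j(x)=c\neq o\quad\Longrightarrow\quad|x|>2\varepsilon_j\ \text{ and }\ m_j(c)\geq\tfrac12\,\mu(B(x,\varepsilon_j/2))\,.
\end{equation}
Let $\varphi=(\varepsilon_j^p\1_{F_{j,c}})_{j\leq J,\,c\neq o}$. By \eqref{cells}, $\|\varphi(x)\|\ll|x|^p$. Considering the largest $j$ such that $z_j(x)=z_j(y)$, we get $\rho(x,y)^p\ll\varepsilon_J^p+\|\varphi(x)-\varphi(y)\|$. Hence, by \eqref{tree},
\begin{equation}\label{emb}
T_n^*\ll n\varepsilon_J^p+\max_{k\leq n}\|S_k(\varphi)\|\,.
\end{equation}

\noindent$\bullet$ \emph{The mean.} The function $\psi(t)=\min\{t,\sqrt{t/n}\}$ is increasing and subadditive. Let
$$
P_j=\sum_{c\neq o}\psi(\mu(F_{j,c})),\qquad\Sigma=\sum_{j\leq J}\varepsilon_j^pP_j\,.
$$
Then $\E\|S_n(\varphi)\|\leq2n\Sigma$, and $\Sigma<\infty$ because $P_j\leq H(2\varepsilon_j)$. For $K\geq1$, $t\geq0$ and $m>0$,
$$
\psi(t)\leq K^{-1}\psi(m)+Kt\min\{1,(nm)^{-1/2}\}\,.
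$$
This is clear if $m\leq1/n$, and follows from the inequality between arithmetic and geometric means otherwise. We apply it with $t=\mu(F_{j,c})$ and $m=m_j(c)$.

The balls $B(c,\varepsilon_j)$, $c\in Z_j$, are at mutual distances at least $\varepsilon_j>8\varepsilon_{j+1}$. So a cell of level $j+1$ meets at most one of them, and $F_{j+1,o}$ meets only $B(o,\varepsilon_j)$. Therefore $\sum_{c\neq o}\psi(m_j(c))\leq P_{j+1}$, with the convention $P_{J+1}=1$. Together with \eqref{cells}, this gives
$$
P_j\leq\frac{P_{j+1}}K+2KI_j,\qquad I_j=\int_{|x|>2\varepsilon_j}\min\big\{1,\big(n\mu(B(x,\varepsilon_j/2))\big)^{-1/2}\big\}\,\mu(dx)\,.
$$
Take $K=2\cdot10^p$, multiply by $\varepsilon_j^p$ and sum over $j$. The first terms on the right add up to at most $\Sigma/2+\varepsilon_J^p$, so that $\Sigma\ll\varepsilon_J^p+\sum_j\varepsilon_j^pI_j$.

For $m\in(0,1]$, keeping the terms with $k-1\leq1/(2m)$ shows that
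$$
\min\{1,(nm)^{-1/2}\}\ll n^{-1/2}\sum_{k=1}^nk^{-1/2}(1-m)^{k-1}\,.
$$
Consequently,
$$
I_j\ll n^{-1/2}\sum_{k=1}^nk^{-1/2}\,\P\big(\rho(X_k,\{o,X_1,\ldots,X_{k-1}\})>\varepsilon_j/2\big)\,.
$$
It follows that $\sum_j\varepsilon_j^pI_j\ll\Delta_n$, and
\begin{equation}\label{mean}
\E\|S_n(\varphi)\|\ll n(\varepsilon_J^p+\Delta_n)\,.
\end{equation}
By \eqref{tree}, letting $J\to\infty$, we get $\E T_n\ll\Delta_n$.

\smallskip

\noindent$\bullet$ \emph{The fluctuations.} The sequence $\|S_k(\varphi)\|$ is a submartingale. As in \cite{dA}, the variable $\|S_n(\varphi)\|-\E\|S_n(\varphi)\|$ is a sum of $n$ martingale differences, bounded by $C(Y_i+\E Y)$. The inequalities of Doob and Burkholder, together with \eqref{emb} and \eqref{mean}, give \eqref{ind1} as $J\to\infty$.

Next, let $\varphi'=\varphi\1_{|\cdot|^p\leq x}$ and $\varphi''=\varphi-\varphi'$. We have
$$
\E\max_{k\leq n}\|S_k(\varphi'')\|\ll n\E(Y\1_{Y>x}),\qquad\Var\|S_n(\varphi')\|\ll n\E(Y^2\1_{Y\leq x})\,.
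$$
We may assume that the first expectation is at most $x$, since \eqref{ind2} is trivial otherwise. Then $\E\|S_n(\varphi')\|\leq\E\|S_n(\varphi)\|+x$. By the inequalities of Markov and Doob,
$$
\P\Big(\max_{k\leq n}\|S_k(\varphi)\|>\E\|S_n(\varphi)\|+3x\Big)\ll n\,\E\min\{Y^2/x^2,Y/x\}\,.
$$
Rescaling $x$ and letting $J\to\infty$ gives \eqref{ind2}.

Finally, let $r\in(1,2)$ and $\E Y^r<\infty$. For $x=\varepsilon n^{1/r}$, the right-hand side of \eqref{ind2} is summable along $n=2^i$. Since $e_k$ is non-increasing, $\Delta_{n'}\ll\Delta_n$ for $n\leq n'\leq2n$. The Borel--Cantelli lemma gives the last assertion.

\subsection{Proof of Theorem \ref{best}}

Let $\#S\leq n$. Let $\mu$ give mass $1/(2n)$ to each point of $S$, and the remaining mass to $o$. A point of $S$ is missed by the sample with probability at least $1/2$. Hence
$$
\E T_n\geq\frac1{4n}\sum_{x\in S}s(x)^p,\qquad\|X\|_{rp}^p\leq n^{-1/r}\Big(\sum_{x\in S}|x|^{rp}\Big)^{1/r},
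$$
which proves the first inequality. The second one is clear.

For the third, let $k\leq n$ and apply the definition of $\gamma_n(o)$ to $S=\{X_1,\ldots,X_k\}\setminus\{o\}$. By exchangeability and Jensen's inequality,
$$
ke_k\leq\E\sum_{x\in S}s(x)^p\leq\gamma_n(o)\,k^{1/r}\|X\|_{rp}^p\,.
$$
Since $r<2$, we have $\sum_{k\leq n}k^{1/r-3/2}\ll n^{1/r-1/2}$. Thus
\begin{equation}\label{Delta}
\Delta_n\ll\gamma_n(o)\,n^{1/r-1}\|X\|_{rp}^p\,,
\end{equation}
and \eqref{ind1} completes the proof.

\subsection{Proof of Theorem \ref{crit}}

We start with the upper bound. Let $\#S\leq n$ and $k_m=\#(S\cap B_m)$. The points such that $s(x)\geq\varepsilon$ form an $\varepsilon$-separated set. So the $i$-th largest value of $s$ on $S\cap B_m$ is $\ll2^mi^{-1/D}$. As $1-p/D=1/r$,
$$
\sum_{x\in S\cap B_m}s(x)^p\ll(2^{rpm}k_m)^{1/r}\,.
$$
Let $t=\max_S|x|$. The points with $|x|\leq t/n$ contribute at most $t^p$ to $\sum s(x)^p$. The others lie in $O(\log n)$ sets $B_m$, and H\"older's inequality gives the upper bound.

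For the lower bound we need a lemma, which holds for any $D>0$.

\begin{Lemma}\label{regular}
Let $E$ be $D$-homogeneous with constant $A$, and let $\dim_AE=D$. Put $c_0=2^{-D-1}/A$. For every $M>1$, after multiplying $\rho$ by a constant, some ball of radius $1$ contains a $1/M$-separated set $\Gamma$ of $\lceil M^D\rceil$ points. The uniform law $\lambda$ on $\Gamma$ satisfies:
\begin{itemize}
\item $\lambda(B(x,t))\leq At^D$ for all $x$ and all $t\geq1/M$;
\item for each $t\in[1/M,1]$, at least half of the points of $\Gamma$ are $t$-dense, meaning that $\lambda(B(x,t))\geq c_0t^D$.
\end{itemize}
\end{Lemma}

\begin{proof}
Suppose there is no such set. Then there is an integer $k<M^D$ such that every ball of radius $t$ is covered by $k$ balls of radius $t/M$. By iteration, $\dim_AE\leq\log k/\log M<D$, a contradiction.

The first item follows from homogeneity. For the second, cover $\Gamma$ by at most $A(2/t)^D$ balls of radius $t/2$. Any of them that contains a point which is not $t$-dense has mass less than $c_0t^D$.
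\end{proof}

Choose $K\geq2$ such that $A(2/K)^D\leq c_0/2$. Let $L\geq1$, $t_j=K^{-j}$ and $\eta_j=K^{-1-jr}\leq t_{j+1}$. Apply the lemma with $M=1/\eta_L$. By averaging, some $o\in\Gamma$ is $t_j$-dense for at least $L/2$ indices $j\in\{1,\ldots,L\}$.

For such an index, the set $\{x\in\Gamma:2t_{j+1}<|x|\leq t_j\}$ has mass at least $c_0t_j^D/2$. Let $S^{(j)}$ be a maximal $\eta_j$-separated subset of it. By the lemma and by homogeneity,
$$
\#S^{(j)}\asymp(t_j/\eta_j)^D\asymp K^{jrp}\,.
$$
Let $S$ be the union of these sets. For $j<j'$, the set $S^{(j)}$ is at distance at least $t_{j+1}$ from $S^{(j')}\cup\{o\}$. Hence $s(x)\geq\eta_j$ on $S^{(j)}$, and
$$
\sum_{x\in S}s(x)^p\gg L,\qquad\sum_{x\in S}|x|^{rp}\ll L,\qquad\#S\ll K^{Lrp}\,.
$$
For large $n$ we may take $L\asymp\log n$, which gives $\gamma_n(o)\gg(\log n)^{1-1/r}$. For the remaining $n$ we use $\gamma_n(o)\geq1$.

\subsection{Proof of Theorem \ref{dev}}

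For $\beta$-mixing sequences one could replace blocks of length $q$ by independent ones. The next lemma is a substitute for this coupling under strong mixing, with constants that do not depend on the dimension. It combines Grothendieck's inequality with the halving argument of Ibragimov \cite{I} for $\rho$-mixing sequences. Grothendieck's inequality was already used for covariances of mixing variables in \cite{DP}.

\begin{Lemma}\label{split}
Let $\varphi:E\to\R^K$ be measurable, with finitely many values, and such that $\|\varphi(x)\|\leq|x|^p$. Let $|\cdot|_*$ be any Euclidean norm on $\R^K$, let $q\geq1$ be an integer, and put
$$
v=\max_{k\leq8q}k^{-1}\E|S_k(\varphi)|_*^2\,.
$$
For every $a>1$ and every $n$, one can write $S_n(\varphi)=U+V$ with
$$
\E|U|_*^2\ll nv,\qquad\E\|V\|\ll n\int_0^{\alpha(q)}Q(u)\Big(\frac{\alpha^{-1}(u)}q\Big)^{a-1}du\,.
$$
The constants depend only on $a$.
\end{Lemma}

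\begin{proof}
Let ${\mathcal A}_1,{\mathcal A}_2$ be finite $\sigma$-fields whose mixing coefficient is at most $\alpha$. For real ${\mathcal A}_i$-measurable $f_i$, we have $|\Cov(f_1,f_2)|\leq4\alpha\|f_1\|_\infty\|f_2\|_\infty$. By the factorization form of Grothendieck's theorem \cite[Section 2]{P}, whose constant is less than $2$, there are probability measures $\lambda_i$ on ${\mathcal A}_i$ such that, for all $f_1,f_2$,
$$
|\Cov(f_1,f_2)|\leq8\alpha\,\lambda_1(f_1^2)^{1/2}\lambda_2(f_2^2)^{1/2}\,.
$$
Given $\delta>0$, let $A_i$ be the union of the atoms $F$ such that $8\alpha\lambda_i(F)>\delta\P(F)$. Then
\begin{equation}\label{groth}
\P(A_i)\leq8\alpha/\delta,\quad\text{and}\quad|\Cov(f_1,f_2)|\leq\delta\|f_1\|_2\|f_2\|_2\ \text{ if each $f_i$ vanishes on $A_i$.}
\end{equation}
Summing over an orthonormal basis extends this bound to vectors.

Write $\Var U=\E|U-\E U|_*^2$ and $g_j=\lceil2^{j/2}\rceil q$. Define $a_3=1$, $b_3=0$ and, for $j\geq4$,
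$$
a_j=a_{j-1}(1+j^{-2}+2^{1-j/4}),\qquad b_j=b_{j-1}+32j^2\int_0^{\alpha(g_j)}Q\,.
$$
We prove the following by induction on $j\geq3$. For $n\leq2^jq$, we have $S_n(\varphi)=U+V$, where $U$ and $V$ are functions of $\varphi(X_1),\ldots,\varphi(X_n)$ and
\begin{equation}\label{induc}
\Var U\leq a_j^2nv,\qquad\E\|V\|\leq nb_j\,.
\end{equation}
In \eqref{induc} we may always assume that $\E\|V\|\leq2n\E Y$, since otherwise $U=0$ does better. Then $\|\E U\|=\|\E V\|\leq2n\E Y$.

For $j=3$, take $V=0$. Now let $j\geq4$ and $2^{j-1}q<n\leq2^jq$. Then $g_j\leq n/2$ and $g_j/n\leq2^{2-j/2}$. Cut $\{1,\ldots,n\}$ into two blocks of lengths $n_1,n_2\leq n/2$, separated by a middle block of length $g_j$. By stationarity and the induction hypothesis, the three sums can be written $U_1+V_1$, $U_2+V_2$ and $U_0+V_0$.

Apply \eqref{groth} with $\delta=j^{-2}$ to the $\sigma$-fields generated by the values of $\varphi$ on the two outer blocks. For $i=1,2$, put
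$$
U_i'=\E U_i+(U_i-\E U_i)\1_{A_i^c},\qquad V_i'=V_i\1_{A_i^c}+(U_i+V_i-\E U_i)\1_{A_i}\,.
$$
Then $U_i'+V_i'=U_i+V_i$, and
$$
\Var(U_1'+U_2')\leq(1+j^{-2})(\Var U_1+\Var U_2)\,.
$$
So $U=U_1'+U_2'+U_0$ satisfies
$$
\sqrt{\Var U}\leq a_{j-1}\big((1+j^{-2})\sqrt{nv}+\sqrt{g_jv}\big)\leq a_j\sqrt{nv}\,.
$$
For any event $A$, both $\E(Y_k\1_A)$ and $\P(A)\E Y$ are at most $\int_0^{\P(A)}Q$. Since $Q$ is non-increasing,
$$
\E\|V_i'\|\leq\E\|V_i\|+4n_i\int_0^{\P(A_i)}Q\leq n_ib_j\,.
$$
Thus \eqref{induc} holds with $V=V_1'+V_2'+V_0$.

The sequence $a_j$ is bounded. If $u<\alpha(g_j)$, then $u<\alpha(q)$ and $2^{j/2}<\alpha^{-1}(u)/q$. Hence
$$
\sum_{j\geq4}j^2\1_{u<\alpha(g_j)}\ll\big(\alpha^{-1}(u)/q\big)^{a-1}\1_{u<\alpha(q)}\,.
$$
Centering $U$ and $V$ completes the proof.
\end{proof}

We now prove the theorem. We may assume that $Y$ is not almost surely zero. Note that $\Psi$ is non-increasing, and that $\Psi(x/K)\leq K^b\Psi(x)$ for $K\geq1$.

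\smallskip

\noindent$\bullet$ \emph{Truncation.} We adapt the truncation of Rio \cite{R}. Given $z>0$, let $q$ be the smallest integer $k\geq1$ such that $\alpha(k)\leq\P(Y>z/k)$, and let $M=z/q$.

If $u<\alpha(q)$, then $Q(u)>M$, so that $R(u)/z\geq\alpha^{-1}(u)/q>1$. If $Q(u)>2M$, then $\alpha^{-1}(u)\geq q$, so that again $R(u)>z$. Indeed, this is trivial for $q=1$, and for $q\geq2$ we have $u<\P(Y>z/(q-1))<\alpha(q-1)$. Since $Q=R/\alpha^{-1}$, these two facts give
\begin{equation}\label{E1}
\E(Y\1_{Y>2M})+M\alpha(q)+\int_0^{\alpha(q)}Q\,(\alpha^{-1}/q)^{a-1}\,du\ll z\Psi(z)\,.
\end{equation}
Moreover,
$$
M^{2-b}(\alpha^{-1}\wedge q)(Q\wedge2M)^b\leq z^{2-b}Q\,(R\wedge2z)^{b-1},
$$
and therefore
\begin{equation}\label{E2}
M^{2-b}\int_0^1(\alpha^{-1}\wedge q)(Q\wedge2M)^b\,du\ll z^2\Psi(z)\,.
\end{equation}

\noindent$\bullet$ \emph{One level.} Choose $d$ such that $\max\{p,\dim_AE\}<d<pb/(b-1)$, and use the maps $\varphi_\ell$ of \eqref{dyadic}. Let $N=\Lambda^{d\ell}$ and $\eta>0$. The map $\varphi=\varphi_\ell\1_{\eta<|\cdot|^p\leq2M}$ takes finitely many values, and involves only indices $m$ with $y_m\leq2M$. On these coordinates, define
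$$
|w|_*^2=\sum_m(M/y_m)^{2-b}\sum_{F\in{\mathcal P}_{m,\ell}}w_{m,F}^2\,.
$$
Since $b<2$, the Cauchy--Schwarz inequality gives $\|w\|^2\ll N|w|_*^2$. Also $|\varphi(X)|_*^2\leq M^{2-b}(Y\wedge2M)^b$. By \eqref{cov} and \eqref{E2}, the quantity $v$ of Lemma \ref{split} is $\ll z^2\Psi(z)$.

Apply that lemma, and add $S_n(\varphi_\ell-\varphi)$ to $V$. By \eqref{E1}, we obtain $S_n(\varphi_\ell)=U+V$ with
$$
\E\|U\|^2\ll Nnz^2\Psi(z),\qquad\E\|V\|\ll nz\Psi(z)+n\eta\,.
$$
Using Markov's inequality and letting $\eta\to0$, we get
\begin{equation}\label{level}
\P(\|S_n(\varphi_\ell)\|>Nz)\ll n\Psi(z)/N\,.
\end{equation}

\noindent$\bullet$ \emph{All levels.} Choose $p_0<p$ such that $d(b-1)<p_0b$. Apply \eqref{level} with $z=x\Lambda^{(p_0-d)\ell}\leq x$. The right-hand side is $\ll n\Psi(x)\Lambda^{(d(b-1)-p_0b)\ell}$, which is summable in $\ell$. Outside the union of these events, $\|S_n(\Phi)\|\leq x\sum_\ell\Lambda^{(p_0-p)\ell}\ll x$. After rescaling $x$, we obtain, for all $n$ and $x$,
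\begin{equation}\label{fixed}
\P(\|S_n(\Phi)\|>x)\leq C_0n\Psi(x)\,.
\end{equation}

\noindent$\bullet$ \emph{The maximum.} We use Ottaviani's argument. Write $S_k=S_k(\Phi)$, and take the pair $(q,M)$ associated with $z=x$. We may assume that $C_0n\Psi(x)\leq1/2$. Let
$$
\Omega_0=\Big\{\sum_{i\leq n}\big(Y_i\1_{Y_i>2M}+\E(Y\1_{Y>2M})\big)\leq x\Big\}\,.
$$
By \eqref{E1}, $\P(\Omega_0^c)\ll n\Psi(x)$. On $\Omega_0$, we have $\|S_k-S_{k'}\|\leq2(4qM+x)=10x$ whenever $k,k'\leq n$ and $|k-k'|\leq q$.

For $1\leq j\leq n/q$, let $A_j$ be the event that $j$ is the first index such that $\|S_{jq}\|>12x$. Let $G_j=\{\|S_n-S_{n\wedge(j+1)q}\|\leq x\}$. By \eqref{fixed} and the definition of $\alpha(q)$,
$$
\P(A_j\cap G_j)\geq\P(A_j)/2-\alpha(q)\,.
$$
On $\Omega_0\cap A_j\cap G_j$ we have $\|S_n\|>x$. As the $A_j$ are disjoint,
$$
\P\Big(\bigcup_jA_j\Big)\leq2\P(\|S_n\|>x)+2\P(\Omega_0^c)+\frac{2nM\alpha(q)}x\ll n\Psi(x)\,.
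$$
On $\Omega_0\setminus\bigcup_jA_j$ we have $\max_{k\leq n}\|S_k\|\leq22x$. The theorem now follows from \eqref{dyadic}.

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{BK}}

Assume (a). Choose $1<a<r<b<2$ such that $\dim_AE<pb/(b-1)$. By Fubini's theorem,
\begin{equation}\label{fub}
\int_0^\infty x^{r-1}\Psi(x)\,dx\ll\int_0^1(\alpha^{-1})^{r-1}Q^r\,du\,.
\end{equation}
So Theorem \ref{dev} gives (e), which contains (c). In the i.i.d.\ case,
$$
\Psi(x)=\E\min\{(Y/x)^a,(Y/x)^b\}\ll x^{-r}\|X\|_{rp,w}^{rp}\,,
$$
which gives (d).

Each of (c) and (d) implies $\E T_n\ll n^{1/r-1}\|X\|_{rp}^p$. By Theorem \ref{best}, each of them therefore implies (b).

Assume (b). Take $k+1$ points that are $\varepsilon$-separated in a ball of radius $t$, and choose one of them as $o$. Then $k\varepsilon^p\ll k^{1/r}t^p$, so that $E$ is $D$-homogeneous. Theorem \ref{crit} excludes $\dim_AE=D$, and (a) follows.

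For the corollary, Theorem \ref{dev} bounds the series by a multiple of $\sum_nn^{\beta r-1}\Psi(xn^\beta)$. This is finite by \eqref{fub}, because $\Psi$ is non-increasing. Take $\beta=1/r$. Since $T_n^*$ is non-decreasing, $\sum_i\P(T_{2^i}^*>x2^{i/r})<\infty$ for every $x>0$, and the almost sure convergence follows.

\subsection{Proof of Theorem \ref{as}}

Under (b), the proof of \eqref{Delta} gives $\Delta_n=O(n^{1/r-1})$. Statement (a) then follows from Theorem \ref{ind}.

Suppose that (b) fails. Let $w(x)=(1+|x|)^{rp}$, and let $g_n\leq n$ be the best constant in (b) for sets of at most $n$ points. For each $k\geq1$ we can choose a set $S^{(k)}$ such that, with $v_k=\sum_{S^{(k)}}w$,
$$
\sum_{x\in S^{(k)}}s(x)^p\geq\max\big\{4^k,\tfrac12\,g_{\#S^{(k)}}\big\}\,v_k^{1/r}\,.
$$
Note that $v_k\geq\#S^{(k)}\geq4^k$. Let $\mu$ be the measure $\sum_k2^{-k}v_k^{-1}\sum_{x\in S^{(k)}}\delta_x$, completed to a probability by an atom at $o$. Then $\mu(w)\leq2$.

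Fix $k$. The open balls $O_x$ of center $x\in S^{(k)}$ and radius $s(x)/2$ are disjoint. Since $s(x)\leq|x|$, we have $w\geq2^{-rp}w(x)$ on $O_x$. Call $x$ heavy if $\mu(O_x)>K/v_k$, and light otherwise. The sum of $w$ over the heavy points is at most $2^{rp+1}v_k/K$.

Removing points from a set can only increase $s$. So the heavy points contribute at most $g_{\#S^{(k)}}(2^{rp+1}v_k/K)^{1/r}$ to $\sum s(x)^p$. For a large enough $K=K(p,r)$, this is at most half of the sum.

Let $n_k=\lfloor v_k/(2K)\rfloor$, with $k$ large. Each light ball is missed by $X_1,\ldots,X_{n_k}$ with probability at least $1/2$. Hence, with probability at least $1/3$, the missed balls account for at least a quarter of the sum of $s(x)^p$ over the light points. On this event,
$$
T_{n_k}\gg2^{-k}v_k^{-1}\,4^kv_k^{1/r}\gg2^kn_k^{1/r-1}\,.
$$
With probability at least $1/3$ this happens for infinitely many $k$, so (a) fails.

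\subsection{Proof of Theorem \ref{two}}

Assume (a), and take $\dim_AE<d<2$ in \eqref{dyadic}. Apply the Cauchy--Schwarz inequality, and then \eqref{cov} to the vector $(\1_F)_{F\in{\mathcal P}_{m,\ell}}$. This gives
$$
\E\Big(\sum_{F\in{\mathcal P}_{m,\ell}}|S_n(\1_F)|\Big)^2\ll\Lambda^{d\ell}\,n\sum_{k=0}^{n-1}\min\{\alpha(k),H(2^{m-1})\}\,.
$$
Summing the square roots with the weights $2^m\Lambda^{-\ell}$ gives (b). Taking $o\in\supp\mu$ shows that (b) implies (c).

Assume (c). For the uniform law on an $\varepsilon$-separated set of $n\geq2$ points, $\E W_1(\mu_n,\mu)\geq\varepsilon/4$. Hence $E$ is $2$-homogeneous, and (a) will follow from \eqref{akt}.

To prove \eqref{akt}, we add up bumps over all scales, as in \cite{AKT}. We then modify the sum on a small set to make it Lipschitz, as is done in the Euclidean case in \cite{AST,BL}.

\smallskip

\noindent$\bullet$ \emph{Symmetrization.} Take $\Gamma$ and $\mu=\lambda$ from Lemma \ref{regular}, with $D=2$ and $M=\sqrt n$. Let $(\epsilon_x)_{x\in\Gamma}$ be independent random signs, and put
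$$
G(f)=n^{-1/2}\sum_{x\in\Gamma}\epsilon_xf(x),\qquad G_0(f)=G(f-\lambda(f))\,.
$$
The variable $G(f)$ is subgaussian, with variance $\lambda(f^2)$. By duality and symmetrization,
$$
\E W_1(\mu_n,\mu)\geq\frac1{2n}\,\E\sup_f\sum_{x\in\Gamma}\xi_x\,(f(x)-\lambda(f))\,.
$$
Here $f$ ranges over the $1$-Lipschitz functions, and $\xi_x$ is a sum of independent signs, one for each $X_i$ equal to $x$. The vector $(\xi_x)$ has the law of $(\epsilon_x|\xi_x|)$, and $\E|\xi_x|$ is a constant at least $1/e$. By Jensen's inequality,
\begin{equation}\label{symm}
\sqrt n\,\E W_1(\mu_n,\mu)\gg\E\sup_fG_0(f)\,.
\end{equation}

\noindent$\bullet$ \emph{A random function.} Let $L=\lfloor\log_2M\rfloor$ and $t_j=2^{-j}$. For $1\leq j\leq L$, let ${\mathcal N}_j$ be a maximal $5t_j$-separated set of $t_j$-dense points. By Lemma \ref{regular} and homogeneity, $\#{\mathcal N}_j\asymp t_j^{-2}$. For $z\in{\mathcal N}_j$, put
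$$
\psi_{j,z}=(2t_j-\rho(z,\cdot))_+,\qquad g_{j,z}=t_j^{-2}G(\psi_{j,z})\,.
$$
For fixed $j$ these functions have disjoint supports. Moreover $\lambda(\psi_{j,z}^2)\asymp t_j^4$, so that $\E g_{j,z}^2\asymp1$. Define
$$
h=\sum_{j=1}^L\sum_{z\in{\mathcal N}_j}g_{j,z}\1_{|g_{j,z}|\leq L}\,\psi_{j,z}\,.
$$
This function is $2L^2$-Lipschitz. For large $L$,
$$
\E G(h)=\sum_{j,z}t_j^2\,\E\big(g_{j,z}^2\1_{|g_{j,z}|\leq L}\big)\gg L,\qquad\E|\lambda(h)G(1)|\ll\sum_{j,z}\lambda(\psi_{j,z})\ll1\,.
$$
Hence $\E G_0(h)\gg L$.

Fix $x,y\in\Gamma$. At most $2L$ coefficients enter $h(x)-h(y)$. If none of them is truncated, then $h(x)-h(y)=G(\sum_ju_j)$, where
$$
u_j=t_j^{-2}\sum_{z}(\psi_{j,z}(x)-\psi_{j,z}(y))\,\psi_{j,z}\,.
$$
We have $|u_j|\ll\rho(x,y)/t_j$, and the support of $u_j$ has mass $\ll t_j^2$. So $|\lambda(u_ju_k)|\ll2^{-|j-k|}\rho(x,y)^2$, and $\lambda((\sum_ju_j)^2)\ll L\rho(x,y)^2$. Let $\tau=K\sqrt{L\log L}$. If the constant $K$ is large enough, the inequality
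\begin{equation}\label{pair}
|h(x)-h(y)|\leq\tau\rho(x,y)
\end{equation}
fails with probability $\ll e^{-c\tau^2/L}+Le^{-cL^2}\ll L^{-7}$.

\smallskip

\noindent$\bullet$ \emph{Lipschitz modification.} For $-2\leq i\leq L+1$, let $Z_i$ be a maximal $2^{-i}$-separated subset of $\Gamma$. Then $Z_{-2}$ is a single point and $Z_{L+1}=\Gamma$. Put $z_{L+1}(x)=x$, and let $z_i(x)$ be the first point of $Z_i$ nearest to $z_{i+1}(x)$. We have
$$
\rho(z_i(x),z_{i+1}(x))\leq2^{-i},\qquad\rho(x,z_i(x))\leq2^{1-i}\,.
$$
Call $x$ good if, for every $i\leq L$, inequality \eqref{pair} holds for all pairs of points of $(Z_i\cup Z_{i+1})\cap B(x,2^{2-i})$. By homogeneity this involves $O(L)$ pairs. So the set ${\mathcal B}$ of the points that are not good satisfies $\E\lambda({\mathcal B})\ll L^{-6}$.

Let $x\neq y$ be good, with $2^{-i-1}<\rho(x,y)\leq2^{-i}$. Following the chain
$$
x,\ z_L(x),\ \ldots,\ z_i(x),\ z_i(y),\ \ldots,\ z_L(y),\ y
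$$
gives $|h(x)-h(y)|\leq18\tau\rho(x,y)$. By McShane's extension theorem, there is an $18\tau$-Lipschitz function $f$ on $\Gamma$ that equals $h$ outside ${\mathcal B}$. The difference $v=h-f$ has Lipschitz constant $\ll L^2$ and vanishes outside ${\mathcal B}$.

\smallskip

\noindent$\bullet$ \emph{The error.} The level sets of $z_i$ form nested partitions ${\mathcal P}_i$, with $\ll4^i$ cells of diameter at most $2^{2-i}$. Write $v-\lambda(v)=\sum_{i=-1}^{L+1}v_i$, where the $v_i$ are the martingale differences of $v$ along these partitions, under $\lambda$.

A cell $F\in{\mathcal P}_{i-1}$ either is contained in ${\mathcal B}$ or contains a zero of $v$. In both cases, $\lambda(F)$ times the variance of $v$ on $F$ is $\ll L^44^{-i}\lambda(F\cap{\mathcal B})$. Hence $\lambda(v_i^2)\ll L^44^{-i}\lambda({\mathcal B})$.

Let $\chi_i^2=\sum_{F\in{\mathcal P}_i}G(\1_F)^2/\lambda(F)$. Then $\E\chi_i^2=\#{\mathcal P}_i\ll4^i$ and $|G(v_i)|\leq\lambda(v_i^2)^{1/2}\chi_i$. By the Cauchy--Schwarz inequality,
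$$
\E|G_0(v)|\ll L^3\,(\E\lambda({\mathcal B}))^{1/2}\ll1\,.
$$
Thus $\E G_0(f)\gg L$ for large $L$. The right-hand side of \eqref{symm} is therefore $\gg L/\tau\gg\sqrt{L/\log L}$. Since $\diam\Gamma\leq2$, this proves \eqref{akt}.

\subsection{Proof of Theorem \ref{WB}}

In this subsection the constants may depend on $\mu$. Put $\kappa=sp/(s-2p)$.

\smallskip

\noindent$\bullet$ \emph{Upper bound.} The exponent $\theta$ is continuous in $s$, and $\kappa$ is decreasing in $s$. After increasing $s$ slightly, we may therefore assume that $N(\varepsilon,\varepsilon^\kappa)\leq\varepsilon^{-s}$ for small $\varepsilon$. The condition $s\leq d$ is not used in this part.

Let $Z=\rho(X_n,\{0,X_1,\ldots,X_{n-1}\})$. Since $m(1-m)^{n-1}\leq1/n$ on $[0,1]$, we have $\P(Z>t)\leq\tau+N(t,\tau)/n$ for all $t$ and $\tau$. Let
$$
\varepsilon_1=n^{-1/(s+\kappa)},\qquad m=\varepsilon_1^\kappa=n^{-p/(s-p)}\,.
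$$
For large $n$ and $t\leq\varepsilon_1$, we get $\P(Z>t)\leq2t^{-s}/n$. Hence
$$
\E(Z\wedge\varepsilon_1)^p\ll n^{-p/s},\qquad\P(Z>\varepsilon_1)\leq2m\,.
$$
For $t\leq t_1=n^{1/(rp)}$, cover the ball of center $0$ and radius $(nt^d)^{1/(d+rp)}\geq t$ by balls of diameter $t$. With Markov's inequality, this gives $\P(Z>t)\ll(nt^d)^{-rp/(d+rp)}$. For $t>t_1$ we use $\P(Z>t)\leq H(t)\ll t^{-rp}$. Altogether,
$$
e_n\ll n^{-p/s}+n^{1/r-1}+\int_{\varepsilon_1}^{t_1}t^{p-1}\min\big\{m,(nt^d)^{-rp/(d+rp)}\big\}\,dt\,.
$$

Suppose that $1-1/r>p/d$. Splitting at the point where the two terms of the minimum agree shows that the integral is $\ll n^{-p/d}m^{1-1/r-p/d}$. In the opposite case, $t^p(nt^d)^{-rp/(d+rp)}$ is non-decreasing in $t$ and equals $n^{1/r-1}$ at $t_1$. The integral is then $\ll n^{1/r-1}\log n$.

In both cases $e_n\ll n^{-\theta}\log(2n)$. As $\theta<1/2$, the same bound holds for $\Delta_n$. The first item now follows from Theorem \ref{ind}. For its almost sure part, we take $0<\theta'<\theta$ and use the exponent $1/(1-\theta')<\min\{r,2\}$ in place of $r$.

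\smallskip

\noindent$\bullet$ \emph{Lower bound.} It suffices to attain each of the three terms that define $\theta$.

For the first, take the natural measure on a product of $d$ self-similar Cantor sets of dimension $s/d$, or the uniform law on the cube if $s=d$. Then $d_p^*(\mu)\leq s$ and $\mu(B(x,t))\ll t^s$, so that $e_n\gg n^{-p/s}$.

For the other two, let $b=0$ or $b=(s-2p)/p$, and put $R_k=k^{-2}2^{k/(rp)}$. For $k\geq k_0$, let $G_k$ be a regular grid of $N_k\asymp2^{bk}$ points in the cube of side $cR_k$ centered at $(R_k,0,\ldots,0)$. If $c$ is small and $k_0$ is large, each point of $G_k$ is at distance $\gg R_kN_k^{-1/d}$ from $0$ and from all the other grid points.

Let $\mu$ spread the mass $2^{-k}$ uniformly on $G_k$, and put the remaining mass at $0$. Then $\|X\|_{rp}<\infty$. Discarding the grids with $2^{-k}\leq\varepsilon^\kappa/2$ removes a mass at most $\varepsilon^\kappa$ and leaves $O(\varepsilon^{-s})$ atoms. Hence $d_p^*(\mu)\leq s$.

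For $n=2^kN_k$, each point of $G_k$ is missed by the sample with probability at least $1/4$. Therefore
$$
\E T_n\gg2^{-k}R_k^pN_k^{-p/d}=k^{-2p}\,n^{-p/d}\,2^{-k(1-1/r-p/d)}\,.
$$
If $b=0$, then $2^k\asymp n$, which gives the second term of $\theta$. If $b=(s-2p)/p$, then $2^k\asymp n^{p/(s-p)}$, which gives the third.

\end{document}
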